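# Stuck on the spikes: Spiky-smooth networks of finite width stop at the noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding a small, fast sine wave to the ReLU lets infinitely wide networks interpolate noisy data and still generalize. We ask what happens when the wave is too fast for the width. The network is then uniformly close to a ReLU network, but it trains very differently. We prove that gradient flow on the hidden layer experiences dry friction: every unit of displacement of the weights costs a definite amount of training loss. Consequently, the network never overfits, however long it is trained. This holds in every fixed dimension $d$, at every polynomial width, and in both the kernel and the mean-field scaling, once the spike height exceeds $n^{-1/d}$ by a polylogarithmic factor. For wide networks this threshold is sharp up to logarithms. Moreover, with a suitable spike height, and with no penalty or stopping rule, wide networks attain the minimax rate $n^{-2s/(2s+d)}$ up to logarithms for every smoothness $s>0$. For $s>d+1$, this is faster than the kernel ridge estimator that the spikes imitate at infinite width.

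## 1 Introduction

In fixed dimension, kernel methods with Sobolev kernels are inconsistent when they interpolate noisy labels (Rakhlin and Zhai, 2019; Buchholz, 2022). Haas, Holzmüller, von Luxburg and Steinwart (2023) extended this to ReLU neural tangent kernels (NTKs) and found a remedy, the *spiky-smooth* activation function

$$\varphi(z)=\mathrm{ReLU}(z)+\sqrt{\rho\gamma}\,\sin\!\big(\sqrt{2/\gamma}\,z+\pi/4\big).\tag{1}$$

The sine adds a narrow spike of height $\rho$ to the NTK. The spike fits the noise, while the rest of the kernel performs ridge regression. Their consistency theorem only bounds the bandwidth $\gamma$ from above, so at infinite width it cannot be too small.

At finite width it can. In a network with $m$ neurons and NTK scaling, the sine terms contribute at most $\sqrt{m\rho\gamma}$ to the output. If $m\gamma\ll1$, no choice of hidden weights lets them fit the noise. However, the derivative of the sine term does not vanish as $\gamma\to0$. *What does training do when the fluctuation is invisible in the output but visible in the gradient?*

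One might expect the fluctuation to average out, so that the network overfits like a ReLU network. We show that it prevents overfitting altogether. The label noise turns the loss seen by each neuron into a rough random landscape, and the roughness acts as friction. The signal pulls hard enough to overcome this friction, whereas fitting the noise would cost more loss than it gains. Training therefore halts at the noise level, even when the network could reach vanishing training error. Beyond consistency, this yields minimax optimal rates up to logarithms, without the saturation of ridge regression.

The main technical contribution is the friction inequality (Theorem 1). A single scalar weight must cross every bump in its way. A weight vector can go around bumps or slide along ReLU kinks, and the landscape changes as the other neurons move. We show that long paths of low resistance do not exist, simultaneously for all residuals that training can produce (Lemmas B.2 and B.3). This argument does not linearize the network.

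## 2 Setup and prerequisites

**Notation.** Throughout, $d\ge1$ is fixed, $\ell:=\lceil\log n\rceil$ and $p:=d/(d+1)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_2(P_X)$ norm, and $\langle f,g\rangle_n:=\frac1n\sum_if(x_i)g(x_i)$, also for vectors in $\mathbb R^n$. Constants $C$ do not depend on $n$. "With high probability" (w.h.p.) means with probability tending to one, and $n$ is assumed large.

**Regression setup.** We make the following assumption on the data.

- **(D)** The inputs $x_i$ are i.i.d. from a distribution $P_X$ with bounded density on the sphere $\mathbb S^d$. The labels are $y_i=f^*(x_i)+\xi_i$, where $|f^*|\le M$ and the $\xi_i\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, are i.i.d. and independent of the inputs.

The training error is $R_D(f)=\|y-f\|_n^2$ and the risk is $R_P(f)=\sigma^2+\|f-f^*\|^2$. We write $\bar f$ for $f$ clipped to $[-M,M]$. Clipping is not used in training.

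**Networks.** For even $m$ and a scale $\alpha\ge1$, let

$$f_\theta(x)=\frac\alpha m\sum_{j=1}^m(-1)^j\varphi(w_j\cdot x),\qquad w_j=w_j^0+\theta_j/\alpha .$$

Here $\alpha=\sqrt m$ is the NTK scaling and $\alpha=1$ is the mean-field scaling. As in Haas et al. (2023), the initialization is antisymmetric: the pairs $w^0_{2j-1}=w^0_{2j}\sim\mathcal N(0,I_{d+1})$ are drawn independently, so the initial function is zero. We measure displacement by $\|\theta\|_q^q:=\frac1m\sum_j|\theta_j|^q$ for $q=1,2$. All parameters may depend on $n$. We study the high-frequency regime:

- **(HF)** For some fixed $A$, we have $m\le n^A$, $\;n^{-A}\le\gamma\le\alpha^{-2}n^{-8}$ and $0\le\rho\le1$.

Under (HF), the ReLU network $g_\theta$ with the same weights satisfies $\|f_\theta-g_\theta\|_\infty\le n^{-4}$ for all $\theta$. Some results also need a wide network:

- **(NT)** $\alpha=\sqrt m$ and $m\ge n^{24}$.

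We have not optimized the exponents.

**Training.** Put $\varepsilon:=\sqrt{\gamma/2}$, $u_j:=w_j/\varepsilon$ and $\chi(z):=\cos z-\sin z$. Gradient flow on the hidden weights is an absolutely continuous curve with $\theta(0)=0$ and, for almost all $t$,

$$\dot\theta_j=\frac{(-1)^j}{n}\sum_{i=1}^n r_i\big(\varsigma_{ij}+\sqrt\rho\,\chi(u_j\cdot x_i)\big)x_i,\qquad r_i=y_i-f_\theta(x_i),\tag{2}$$

where $\varsigma_{ij}(t)$ is any subgradient of ReLU at $w_j\cdot x_i$. Clarke subgradient flows are solutions, and our results hold for all solutions simultaneously. We abbreviate $f_t:=f_{\theta(t)}$ and $g_t:=g_{\theta(t)}$. The derivative of $w_j\cdot x_i$ vanishes almost everywhere on its zero set, so the chain rule applies and gives

$$\tfrac{d}{dt}R_D(f_t)=-2\|\dot\theta\|_2^2 .\tag{3}$$

**The ReLU kernel.** The NTK of $g_\theta$ is

$$k(x,x')=(x\cdot x')\,\mathbb P(w\cdot x>0,\,w\cdot x'>0)=\frac z4+\frac{z\arcsin z}{2\pi},\qquad z=x\cdot x'.$$

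Its eigenvalue on spherical harmonics of even degree $l$ is of order $(l+1)^{-d-1}$, and it vanishes for odd $l\ge3$ (Bietti and Bach, 2021). Its RKHS $\mathcal H$ thus consists of sums of a linear function and an even function in the Sobolev space $H^{(d+1)/2}(\mathbb S^d)$. Under (D), the integral operator $T_k$ on $L_2(P_X)$ has eigenvalues $\lambda_i\le Ci^{-1/p}$.

## 3 Related work

**Spiky-smooth activations.** The activation (1) is due to Haas et al. (2023), building on Simon et al. (2022). Their theorems concern kernels, and their evidence at finite width is experimental. In our model, letting first $m\to\infty$ and then $\gamma\to0$ gives the kernel $k+\rho\mathbf 1\{x=x'\}$. Away from the training set, its interpolant is kernel ridge regression with penalty $\rho/n$. Assumption (HF) corresponds to the opposite order of limits.

**Networks trained on noisy labels.** Consistency and optimal rates for gradient-trained wide networks are usually obtained through a penalty or a stopping time (Hu et al., 2021; Ji et al., 2021; Kuzborskij and Szepesvári, 2022; Zhou et al., 2026). Closest in spirit to our work, Qiao et al. (2024) show that minima of univariate ReLU networks that are stable under large step sizes cannot overfit, and they derive near-optimal rates for a total variation class. Our mechanism is different. It controls the whole trajectory, in every dimension and for every smoothness.

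**Wiggly energies.** The idea that microscopic oscillations turn viscous motion into dry friction goes back to Prandtl and Tomlinson. It was developed by Abeyaratne et al. (1996), Menon (2002) and Dondl et al. (2019), mainly for scalar or periodic models. Kong and Tao (2020) show that gradient descent with large steps on such landscapes behaves stochastically. We are not aware of earlier work deriving statistical guarantees from this kind of friction.

## 4 Friction prevents overfitting

### 4.1 The friction inequality

The identity (3) alone allows the weights to travel arbitrarily far at little cost, provided they move slowly. Our first theorem rules this out.

**Theorem 1 (Spiky-smooth activations create dry friction).** *Assume (D) and (HF). There are constants $C_1,C_2$ such that, if*

$$\rho\ge n^{-1/d}\,\ell^{C_2},\tag{4}$$

*then w.h.p., for all $0\le t\le t'<\infty$,*

$$\ell^{-C_1}\sqrt{\rho/n}\;\|\theta(t')-\theta(t)\|_1\le R_D(f_t)-R_D(f_{t'})+n^{-2}.\tag{5}$$

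In words: moving the weights costs training loss in proportion to the distance, at any speed.

**Proof idea.** The sine exerts on neuron $j$ the force $\pm\sqrt{\rho/n}\,G_r(u_j)$, where

$$G_r(u):=n^{-1/2}\sum_{i=1}^nr_i\,\chi(u\cdot x_i)\,x_i .$$

Since $r$ contains the label noise, $G_r$ resembles the gradient of a Gaussian random wave. A neuron moves cheaply only where this field nearly cancels the ReLU force. At each hyperplane that it crosses, the neuron has $d$ coordinates with which to satisfy $d+1$ equations. Succeeding at nearly $n$ separated places is so unlikely that we can take a union bound over all paths and all residuals. The full proof is in Appendix B. ∎

### 4.2 A sharp threshold for overfitting

From now on, $C_2$ is fixed and sufficiently large.

**Theorem 2 (The overfitting threshold is $\rho\approx n^{-1/d}$).** *Assume (D) and (HF).*

*(i) If (4) holds, then*

$$\inf_{t\ge0}R_D(f_t)\ge\sigma^2-o_P(1),\qquad \sup_{t\ge0}\big(R_P(\bar f_t)-R_D(f_t)\big)\le o_P(1).$$

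*(ii) If (NT) holds and $\rho\le n^{-1/d}\ell^{-7}$, then $\lim_{t\to\infty}R_D(f_t)=o_P(1)$.*

Part (i) needs no lower bound on the width and includes the mean-field scaling. It says that the overfitting condition (O) of Haas et al. (2023) is never met. This is not for lack of capacity. Under (NT), part (ii) with $\rho=0$ provides weights with vanishing training error, and by (HF) the same weights work for every $\rho$.

**Proof idea.** Friction confines the weights to $\|\theta\|_1\lesssim\sqrt{n/\rho}$, up to logarithms. Fitting a constant fraction of the noise requires a displacement of about $n^{(d+1)/(2d)}$. These quantities agree at $\rho=n^{-1/d}$. See Appendix D. ∎

## 5 Generalization at infinite training time

### 5.1 Consistency without a stopping rule

It remains to show that the flow learns the signal before it halts.

**Theorem 3 (Consistency at all late times).** *Assume (D), (HF) and (4). Let $\rho\to0$, and let $m\to\infty$ and $\alpha\to\infty$ arbitrarily slowly. If $f^*$ lies in the $L_2(P_X)$-closure of $\mathcal H$, then for every sequence $t_n\to\infty$,*

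$$\sup_{t\ge t_n}\|\bar f_t-f^*\|^2=o_P(1).$$

The condition on $f^*$ reflects the absence of biases. It holds for every even $f^*$, and for every $f^*$ if $P_X$ is concentrated on an open hemisphere.

### 5.2 Optimal rates without saturation

**Theorem 4 (Optimal rates for every smoothness).** *Assume (D), (HF) and (NT). Let $s>0$, let $f^*$ lie in the range of $T_k^{s/(d+1)}$, and choose $\rho=n^{-1/(2s+d)}$. Then w.h.p.*

$$\sup_{t\ge T}\|\bar f_t-f^*\|^2\le \ell^C\,n^{-\frac{2s}{2s+d}},\qquad T:=n^{\frac{d+1}{2s+d}}.$$

*If $s>(d+1)/2$, the same holds without clipping.*

For uniform $P_X$, the assumption says that $f^*$ is an even function in $H^s(\mathbb S^d)$ plus a linear function, and $n^{-2s/(2s+d)}$ is the classical minimax rate.

**Proof idea.** Until time $T$, the sine is a small perturbation, and the network is about as good as optimally stopped kernel gradient flow. Afterwards, a further displacement $b$ gains only a multiple of $b^{2d/(2d+1)}$ by fitting noise, while friction charges a multiple of $b$. Hence $b$ stays small forever. Theorems 3 and 4 are proved in Appendices C and D. ∎

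**Remark 5 (Finite width beats the kernel limit).** Let $P_X$ be uniform, $s>d+1$ and $f^*\neq0$. Li et al. (2023) prove that kernel ridge regression, with any vanishing penalty, has expected excess risk $\Omega_P(n^{-2/(2+p)})$ given the inputs. Thus the limit $m\to\infty$, $\gamma\to0$ cannot improve on $n^{-2(d+1)/(3d+2)}$ for any choice of $\rho\le 1$. The rate in Theorem 4 is polynomially faster.

## 6 Conclusion

The spiky-smooth activation regularizes in two ways. At infinite width it acts as a ridge penalty, and the network interpolates benignly. When its frequency is too high for the width, it acts as friction, and the network stops at the noise level. The local minima that the sine creates are then what makes long training safe.

**Future work.** Our results concern gradient flow with fixed output weights. Trained output weights would feel no friction, and steps longer than the wavelength can jump over the bumps. Like the ridge in Haas et al. (2023), the optimal $\rho$ depends on the smoothness. Finally, we do not treat the transition between (HF) and the kernel regime, where the experiments of Haas et al., with $m\gamma=4$, may lie.

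## Appendix A. Networks with bounded displacement

In all proofs we work on the event, of high probability, that $\|y\|_n,\|\xi\|_n\le C$ and $\max_j|w_j^0|\le\ell$. By (3), $\|r(t)\|_n\le C$ for all $t$.

Let $\mathcal C$ be the set of mixtures of the functions $x\mapsto\mathbf 1\{w\cdot x>0\}\,v\cdot x$ with $|v|\le1$. It is convex, symmetric and bounded by $1$. It contains the unit ball of $\mathcal H$, by the feature representation of $k$. Integrating along a segment in parameter space gives, for every $\alpha$,

$$g_\theta-g_{\theta'}\in\|\theta-\theta'\|_1\,\mathcal C .\tag{6}$$

**Lemma A.1.** *Put $\Delta(B):=(B^{2p}/n)^{1/(1+p)}$.*

*(a) For every empirical measure $Q$, the covering numbers satisfy $\log N(\mathcal C,L_2(Q),\delta)\le C\delta^{-2p}$.*

*(b) W.h.p., $|\langle\xi,g\rangle_n|\le\ell\, n^{-1/2}B^p\|g\|_n^{1-p}$ for all $B>0$ and $g\in B\mathcal C$.*

*(c) For deterministic $B=B_n$ and $h=h_n$, w.h.p. all $f\in h+B\mathcal C$ satisfy*

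$$\|\bar f-f^*\|\le\|f-f^*\|_n+\ell\sqrt{\Delta(B)+1/n}.$$

*Proof.* (a) Half-spaces through the origin of $\mathbb R^{d+1}$ cut out $O(N^d)$ subsets of any $N$ points. By Haussler's packing lemma (Matoušek, 1999, Lemma 5.14), their indicators have covering numbers $O(\delta^{-2d})$. If a bounded class has covering numbers $O(\delta^{-V})$, its convex hull has entropy $O(\delta^{-2V/(V+2)})$ (van der Vaart and Wellner, 1996, Theorem 2.6.9). For $V=2d$, the exponent is $2p$. Every element of $\mathcal C$ is a sum of $d+1$ terms, each a coordinate of $x$ times an element of the symmetric convex hull of these indicators.

(b) Consider a bounded class with empirical entropy $O(\delta^{-2p})$, $p<1$. By van de Geer (2000, Lemma 8.4), the supremum of $\sqrt n\,|\langle\xi,g\rangle_n|/\|g\|_n^{1-p}$ exceeds $a\geq C$ with probability at most $Ce^{-a^2/C}$. Apply this to $\mathcal C$ and rescale.

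(c) The star hull of the functions $\bar f-f^*$ is uniformly bounded. By (a) and the entropy integral, its critical radius for local Rademacher complexity is at most $\delta_n:=C\sqrt{\ell(\Delta(B)+1/n)}$. For such a class, empirical and population norms differ by at most $C\delta_n$ uniformly, w.h.p. (Wainwright, 2019, Theorem 14.1). Finally, $|\bar f-f^*|\le|f-f^*|$. ∎

## Appendix B. Proof of Theorem 1

In this appendix, $k$ is an index. We use two classical facts.

- For smooth $q$ on $\mathbb S^d$, we have $|\int e^{iv\cdot x}q(x)\,dx|\le C_q\min(1,|v|^{-1/2})$ (Stein, 1993, Chapter VIII).
- Any $N$ polynomials of degree at most $b$ in $\kappa\le d+1$ variables realize at most $(CNb)^\kappa$ sign vectors in $\{-1,0,1\}^N$. This is the standard form of Warren's (1968) bound.

Let $\mathbb B:=[-n^{2A},n^{2A}]^{d+1}$ and $Q_z:=z+[-2,2]^{d+1}$. Set

$$S:=\ell^{d+2},\quad W:=2\ell^{d+6},\quad J:=\lfloor n\ell^{-2d-9}\rfloor,\quad K:=J\ell,\quad R:=12WSJ\le 24n/\ell .$$

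A *constellation* is a family of $K$ points $z_{ab}\in\mathbb Z^{d+1}$, $a\le J$, $b\le\ell$, with $Q_{z_{ab}}\subset\mathbb B$, such that for all indices

$$|z_{ab}-z_{a1}|_\infty\le2W,\qquad|z_{ab}+z_{a'b'}|_\infty\ge n,$$

and for distinct indices

$$|z_{ab}-z_{a'b'}|_\infty\ge\ell^3\max(1,|a-a'|).$$

We also enumerate its cubes as $Q_1,\dots,Q_K$. Since the points come in clusters of size $\ell$, there are at most $n^{CJ}(4W+1)^{(d+1)K}\le\ell^{CK}$ constellations.

### B.1 The forces at separated points are nondegenerate

**Lemma B.1.** *There is $c_0>0$ such that w.h.p. over the inputs, for every constellation and all $u_k\in Q_k$, the block matrix*

$$\Gamma=\Big(\tfrac1n\textstyle\sum_i\chi(u_k\cdot x_i)\chi(u_{k'}\cdot x_i)\,x_ix_i^\top\Big)_{k,k'\le K}$$

*satisfies $v^\top\Gamma v\ge c_0|v|^2$ on a subspace of codimension at most $K/2$.*

*Proof.* Choose $c_0$ with $\mathbb E\,xx^\top\succeq4c_0I$. Fix a smooth density $q$ within $L_1$-distance $c_0/8$ of the density of $P_X$. We modify $\Gamma$ in three steps.

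First, replace the empirical measure by $P_X$. By Hoeffding's inequality on a grid of mesh $1/n$ in $\mathbb B^2$, w.h.p. all entries change by at most $C\sqrt{\ell/n}$, uniformly in the $u_k$. The squared Frobenius norm of the change is at most $CK^2\ell/n=o(K)$.

Second, replace $P_X$ by $q$. The integrand is a rank-one matrix of trace at most $2K$, so the change has nuclear norm at most $c_0K/4$.

Third, use the identity

$$\chi(u\cdot x)\chi(u'\cdot x)=\cos((u-u')\cdot x)-\sin((u+u')\cdot x)\tag{7}$$

and delete all sine terms and all cosine terms with $k\ne k'$. By the Fourier decay of $q$, this change has squared Frobenius norm at most

$$CK^2/n+C\sum_{k\ne k'}|u_k-u_{k'}|^{-1}\le o(K)+CK\,\frac{\ell\log n}{\ell^{3}}=o(K).$$

The remaining matrix is block diagonal and $\succeq3c_0I$. The second change has at most $K/4$ eigenvalues of modulus above $c_0$, and the sum of the other two has $o(K)$. Take the orthogonal complement of the corresponding eigenvectors. ∎

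### B.2 No constellation is slippery

Let $\mathcal E$ be the family of subspaces obtained as the orthogonal complement of at most $d$ of the inputs. Then $|\mathcal E|\le(n+1)^d$. Let $P_E$ denote the orthogonal projection onto $E$. For constants $C_3,C_4$ chosen below, put $\eta:=\ell^{-C_3}$, $B_*:=n^{1/(2p)}\ell^{-C_4}\le n$ and

$$\mathcal G:=\big\{\big((f^*-g)(x_i)+v_i\big)_{i\le n}:\ g\in B_*\mathcal C,\ |v|_\infty\le1/n\big\}.$$

By (6), the residual lies in $\xi+\mathcal G$ as long as $\|\theta\|_1\le B_*$. A cube $Q$ is *$(r,E,F)$-slippery* if the set

$$\{u\in Q\cap E:\ |P_E(G_r(u)+F)|\le\eta\}$$

has a projection of measure at least $1/S$ onto some coordinate axis.

**Lemma B.2.** *For suitable $C_3,C_4$, w.h.p. there are no $r\in\xi+\mathcal G$, $E\in\mathcal E$ and $|F|\le n^2$ for which all cubes of some constellation are $(r,E,F)$-slippery.*

*Proof.* Condition on inputs satisfying Lemma B.1. Let $\Omega$ be the event that $G_\xi$ is bounded by $\ell$ and $\ell$-Lipschitz on $\mathbb B$. The values and first derivatives of $G_\xi$ are Gaussian with bounded variance, and its derivatives up to order two are at most $C|\xi|$. A union bound over a grid of mesh $1/n$ therefore shows that $\Omega$ holds w.h.p. Below, the constants $C$ do not depend on $C_3,C_4$.

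**Step 1: Discretizing the residual.** Fix a constellation. By the Sobolev embedding,

$$\sum_k\sup_{Q_k}|G_v|^2\le\|\Lambda v\|^2,\qquad \Lambda v:=C\,(G_v|_{Q_k})_k\in\bigoplus_kH^{d+1}(Q_k;\mathbb R^{d+1}).$$

Each standard basis vector of $\mathbb R^n$ has an image of squared norm at most $CK/n$, so $\|\Lambda\|_{\rm HS}^2\le CK$. By Sudakov's inequality, the image under $\Lambda$ of a Euclidean ball is covered by $e^{CK}$ balls of the same radius, with centers in that image.

By Lemma A.1(a), the logarithm of the number of Euclidean balls of radius $\eta\sqrt K$ needed to cover $\mathcal G$ is at most $C(B_*\ell^{d+4}/\eta)^{2p}$. Given $C_3$, we choose $C_4$ so that this is at most $K$. Combining the two coverings gives $e^{CK}$ vectors $g'$ with $|g'|\le n^2$, independent of $\xi$, such that each $g\in\mathcal G$ satisfies

$$\sum_k\sup_{Q_k}|G_{g-g'}|^2\le\eta^2K$$

for one of them. Then $\sup_{Q_k}|G_{g-g'}|\le2\eta$ for all $k$ in a set $I$ with $|I|\ge3K/4$.

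Also replace $F$ by a point $F'$ of an $\eta$-net, and put $V:=P_E(G_{g'}+F')$. If the constellation is slippery, then for each $k\in I$ the set

$$Z_k:=\{u\in Q_k\cap E:\ |P_EG_\xi(u)+V(u)|\le4\eta\}$$

has a projection of measure at least $1/S$ onto some axis $\iota_k$. This axis is not orthogonal to $E$. There are at most $\ell^{CK}$ choices for the constellation, $E$, $F'$, $g'$, $I$ and the axes. Fix one, call the corresponding event $\mathcal A$, and let $\kappa:=\dim E$.

**Step 2: Slicing.** For $\zeta\in\mathbb R^I$, let $\mathcal A_\zeta$ be the event that every $Z_k$, $k\in I$, meets the slice $Q_k\cap E\cap\{u_{\iota_k}=\zeta_k\}$. These slices lie in affine spaces of dimension $\kappa-1$. The relevant $\zeta$ form a box of volume $4^{|I|}$. On $\mathcal A$, the event $\mathcal A_\zeta$ holds for a set of $\zeta$ of volume at least $S^{-|I|}$. By Fubini's theorem,

$$\mathbb P(\mathcal A\cap\Omega)\le(4S)^K\sup_\zeta\mathbb P(\mathcal A_\zeta\cap\Omega).$$

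**Step 3: Discretizing the slices.** The Lipschitz constant of $V$ may be polynomial in $n$, so a grid would be too large. However, all directional derivatives of $V$, of every positive order, are bounded by $2n^2$. Its Taylor polynomial $\tilde V$ of degree $\ell$ at the center of $Q_k$ is therefore within $\eta$ of $V$ on $Q_k$. On $\Omega$, points of $Z_k$ satisfy $|\tilde V|\le2\ell$.

Classify the points of the slice with $|\tilde V|\le2\ell$ by comparing each coordinate of $\tilde V$ with the multiples of $\eta$, and each coordinate of $u$ with the multiples of $\eta/\ell$. This involves $C\ell/\eta$ polynomials of degree at most $\ell$. By Warren's bound, there are at most $(C\ell^2/\eta)^{\kappa-1}$ classes. Choose a representative of each class, independently of $\xi$.

On $\Omega$, both $G_\xi$ and $V$ vary by at most $C\eta$ within a class. Hence, on $\mathcal A_\zeta\cap\Omega$, some tuple of representatives $(u_k)_{k\in I}$ satisfies

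$$|P_EG_\xi(u_k)+V(u_k)|\le C\eta\quad\text{for all }k\in I.\tag{8}$$

**Step 4: The small-ball estimate.** For a fixed tuple, the Gaussian vector $(P_EG_\xi(u_k))_{k\in I}$ has dimension $\kappa|I|$, and its covariance is a compression of $\sigma^2\Gamma$. By Lemma B.1, its projection onto some subspace of dimension $N\ge\kappa|I|-K/2\ge K/4$ has density at most $C^N$. Condition (8) confines this projection to a ball of radius $C\eta\sqrt K$, whose volume is at most $(C\eta)^N$. Thus

$$\mathbb P(\mathcal A_\zeta\cap\Omega)\le(C\ell^2/\eta)^{(\kappa-1)|I|}\,(C\eta)^{\kappa|I|-K/2}\le\ell^{CK}\eta^{K/4}.$$

With Steps 1 and 2, the total failure probability on $\Omega$ is at most $\ell^{CK}\eta^{K/4}$. This is at most $\ell^{-K}$ for large $C_3$. ∎

### B.3 Every long path meets resistance

For $\rho\ge1/n$, define

$$E(u):=\{x_i:u\cdot x_i=0\}^\perp,\qquad F_r(u):=(n\rho)^{-1/2}\sum_{i:\,u\cdot x_i>0}r_ix_i,$$

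and the *resistance* $N_r(u):=|P_{E(u)}(G_r(u)+F_r(u))|$. As noted before (3), $\dot\theta_j\in E(u_j)$ for almost all $t$. Projecting (2) onto this subspace removes the ambiguous subgradients and gives

$$|\dot\theta_j(t)|=\sqrt{\rho/n}\;N_{r(t)}(u_j(t))\quad\text{for almost all }t.\tag{9}$$

**Lemma B.3.** *W.h.p., for every $r\in\xi+\mathcal G$ with $\|r\|_n\le\ell$ and every absolutely continuous path $u:[t_0,t_1]\to\frac12\mathbb B$,*

$$\int_{t_0}^{t_1}\mathbf 1\{N_r(u)>\eta\}\,|\dot u|\,dt\ \ge\ \frac{|u(t_1)-u(t_0)|_\infty-3n^2}{24W}.$$

*Proof.* Distances in this proof are in $|\cdot|_\infty$. Each slab $\{x:|v\cdot x|\le|v|/n\}$ with $v\ne0$ has probability at most $C/n$. By the relative VC inequality, w.h.p. every such slab contains at most $C\ell$ inputs. Assume this and the conclusion of Lemma B.2.

**Step 1: Cutting the path.** Cut the path each time it reaches distance $R$ from the previous cut point. Discard the last, incomplete piece. If some pieces start within distance $n^2$ of the origin, discard the first and last of them and everything in between. At least $(|u(t_1)-u(t_0)|_\infty-3n^2)/R$ pieces remain. It suffices to show that each contributes $SJ/2=R/(24W)$.

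Fix such a piece, with starting point $q_0$. If the hyperplane $x_i^\perp$ meets the piece, then $|q_0\cdot x_i|\le\sqrt{d+1}\,R\le|q_0|/n$. There are at most $C\ell$ such indices. The sign vector of $(u\cdot x_i)_i$ therefore takes at most $(C\ell)^{d+1}\le S$ values on the piece, and so does the pair $(E(u),F_r(u))$. Each such pair has $E\in\mathcal E$ and $|F|\le n^2$.

**Step 2: Finding cubes that are not slippery.** For $a\le2SJ$, let $q_a$ be the first point of the piece at distance $4Wa$ from $q_0$. For $b\le S\ell$, follow the piece from $q_a$ until it first has distance $2\ell^3(b-1)$ from $q_a$, and let $z_{ab}$ be a nearest lattice point. Then $|z_{ab}-q_a|_\infty\le W$. These points satisfy the three inequalities in the definition of a constellation, and their cubes are disjoint.

Suppose that for $SJ$ values of $a$, each of the $S\ell$ cubes is slippery for one of the pairs in Step 1. For each such $a$, some $\ell$ cubes are slippery for the same pair, and $J$ values of $a$ share this pair. This gives a slippery constellation, contradicting Lemma B.2. Hence at least $SJ$ cubes are slippery for none of the pairs.

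**Step 3: Crossing such a cube.** The piece passes within $1/2$ of the center and then leaves the cube. Some coordinate therefore sweeps an interval of length $3/2$ inside it. Since $u\in E(u)$, the points with $N_r\le\eta$ account for a subset of this interval of measure less than $S\cdot(1/S)=1$. So the cube contributes at least $1/2$ to the integral. ∎

### B.4 Conclusion of the proof

Let $t_*\in(0,\infty]$ be the first time at which $\|\theta\|_1=B_*$. Up to this time, $r(t)\in\xi+\mathcal G$. Also $|u_j|\le(\ell+mn)/\varepsilon$, so $u_j\in\frac12\mathbb B$.

Put $\omega:=n^{-3/2}$. Consider an interval $[t_0,t_1]$ before $t_*$ on which $\|\theta(t)-\theta(t_0)\|_1$ first reaches $\omega$ at $t_1$. Since $\varphi$ is $3$-Lipschitz, $|r(t)-r(t_0)|_\infty\le3\omega$ there. Replacing $r(t)$ by $r(t_0)$ changes the right side of (9) by at most $9\omega\le\frac\eta2\sqrt{\rho/n}$. Hence $|\dot\theta_j|\ge\frac\eta2\sqrt{\rho/n}$ whenever $N_{r(t_0)}(u_j)>\eta$.

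We have $\dot\theta_j=\alpha\varepsilon\,\dot u_j$ and $\alpha\varepsilon\le n^{-4}$. Apply Lemma B.3 to each neuron, average over $j$, and use (3):

$$R_D(f_{t_0})-R_D(f_{t_1})\ge\frac{\eta\sqrt{\rho/n}}{24W}\Big(\frac{\omega}{\sqrt{d+1}}-3n^{-2}\Big)\ge\mu\,\omega,\qquad\mu:=\ell^{-C_1}\sqrt{\rho/n},$$

where $C_1:=C_3+d+7$. Every interval $[t,t']$ with $t'\le t_*$ splits into finitely many such intervals and a remainder with displacement at most $\omega$. Since $\mu\omega\le n^{-2}$, summing proves (5) for $t'\le t_*$.

If $t_*$ were finite, this would give $\mu B_*\le\|y\|_n^2+1\le C$. But $\mu B_*=\ell^{-C_1-C_4}(\rho n^{1/d})^{1/2}\to\infty$ under (4) once $C_2>2(C_1+C_4)$. Hence $t_*=\infty$. ∎

## Appendix C. Comparison with kernel gradient flow

Let $\hat f_t$ be the gradient flow of $R_D/2$ in $\mathcal H$, started at $0$. By convexity,

$$R_D(\hat f_T)\le R_D(h)+\|h\|_{\mathcal H}^2/T\quad\text{for all }h\in\mathcal H.\tag{10}$$

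Fix a deterministic $T\in[1,n^{9/4}]$. The size of the force exerted by the sine until time $T$ is

$$\tau:=\sup_{t\le T}\sqrt{\rho/n}\,\Big(\tfrac1m\textstyle\sum_j|G_{r(t)}(u_j(t))|^2\Big)^{1/2}.$$

The first lemma is a lazy-training estimate in the manner of Chizat et al. (2019).

**Lemma C.1.** *Under (D) and (HF), there is $\nu=O_P\big(T^2(\alpha^{-1/2}+m^{-1/4})+n^{-4}\big)$ such that $\|f_T-\hat f_T\|_n\le(\tau+\nu)\sqrt T$, and $g_T-\hat f_T$ is within uniform distance $\nu$ of $(\tau+\nu)T\,\mathcal C$. Under (NT), $\nu=O_P(n^{-3/2})$.*

*Proof.* Let $\Phi\theta(x):=\frac1m\sum_j(-1)^j\mathbf 1\{w_j^0\cdot x>0\}\,\theta_j\cdot x$. This is a contraction from $\|\cdot\|_2$ to $\|\cdot\|_n$. Let $\vartheta$ solve $\dot\vartheta=\Phi^*(y-\Phi\vartheta)$ with $\vartheta(0)=0$. In both flows each neuron has speed at most $C$, so $|\theta_j|,|\vartheta_j|\le CT$ until time $T$. By the VC inequality,

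$$\pi_m:=\sup_x\tfrac1m\#\{j:|w_j^0\cdot x|\le CT/\alpha\}=O(T/\alpha)+O_P(m^{-1/2}).$$

Only the neurons counted here can change their activation at $x$. Thus $\|g_\theta-\Phi\theta\|_\infty\le CT\pi_m$, and likewise for $\vartheta$. By Cauchy–Schwarz, replacing $\varsigma_{ij}$ in (2) by $\mathbf 1\{w_j^0\cdot x_i>0\}$ changes $\dot\theta$ by at most $C\sqrt{\pi_m}$. Hence

$$\dot\theta=\Phi^*(y-\Phi\theta)+e(t),\qquad\|e(t)\|_2\le\bar e:=\tau+CT\sqrt{\pi_m}+n^{-4}.$$

Duhamel's formula and $\|\Phi e^{-t\Phi^*\Phi}\|\le\frac12t^{-1/2}$ give

$$\|\theta(T)-\vartheta(T)\|_2\le\bar eT,\qquad\|\Phi(\theta(T)-\vartheta(T))\|_n\le\bar e\sqrt T.$$

The function $\Phi\vartheta$ follows kernel gradient flow for the finite-width version $k_m$ of $k$. The VC inequality gives $\sup|k_m-k|=O_P(m^{-1/2})$. By Duhamel's formula again, $\|\Phi\vartheta(T)-\hat f_T\|_\infty=O_P(T^2m^{-1/2})$. Combine these bounds, applying (6) to $g_{\theta(T)}-g_{\vartheta(T)}$. ∎

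**Lemma C.2.** *Under (D) and (HF), w.h.p. $\tau\le C\sqrt\rho$. If (NT) also holds, then w.h.p. $\tau\le\ell^2\sqrt{\rho/n}$.*

*Proof.* The first bound follows from $|G_r|\le\sqrt{2n}\,\|r\|_n$. For the second, put $\psi_c(x):=\frac1m\sum_j\chi(u_j\cdot x)\,c_j\cdot x$. By duality,

$$\tau=\sqrt\rho\,\sup_{t\le T}\ \sup_{\|c\|_2\le1}\langle r,\psi_c\rangle_n .$$

It therefore suffices to prove $\|\psi_c\|_n^2\le C\ell^3/n$ uniformly.

**Step 1: The population norm.** By Markov's inequality, w.h.p. at most a fraction $n^{-2}$ of the pairs $(j,j')$ have $|w_j^0-w_{j'}^0|\le n^{-2}$. The weights move by at most $CT/\alpha\le n^{-9}$, so all other pairs keep $|u_j-u_{j'}|\ge n^2$. Bound $P_X$ by a multiple of the uniform measure, under which the sine term of (7) contributes zero by symmetry. Fourier decay and Cauchy–Schwarz give

$$\|\psi_c\|^2\le C\Big(m^{-2}\sum_{j,j'}\min(1,|u_j-u_{j'}|^{-1})\Big)^{1/2}\le C/n .$$

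**Step 2: The empirical norm.** We use Maurey's sampling argument, as in Rudelson and Vershynin (2008). Let $\mathcal D$ consist of the functions $\pm\sqrt{d+1}\,\chi(u\cdot x)x^{(a)}$, where $x^{(a)}$ is a coordinate of $x$ and $u$ lies in a grid of mesh $1/n$ in $\mathbb B$. Then $|\mathcal D|\le n^C$, and each $\psi_c$ is uniformly within $C/n$ of $\operatorname{conv}\mathcal D$.

Let $\psi\in\operatorname{conv}\mathcal D$, let $b\in[1/n,C]$ be dyadic, and put $N:=\lceil C\ell/b^2\rceil$. Sample $N$ terms independently from the convex combination $\psi$. By Hoeffding's inequality, at each fixed point their average is within $b$ of $\psi$ with probability at least $1-n^{-3}$. Hence some $N$-term average $\psi'$ is within $b$ of $\psi$ at all inputs and outside a set of $P_X$-measure $1/n$.

Let $P_n$ be the empirical measure. By the Chernoff bound, w.h.p. all $|\mathcal D|^N$ averages satisfy, for all these $b$,

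$$P_n(|\psi'|>2b)\le2P_X(|\psi'|>2b)+CN\ell/n.$$

It follows that

$$P_n(|\psi|>3b)\le2P_X(|\psi|>b)+C\ell^2/(nb^2).$$

Multiplying by $b^2$ and summing over $b$ gives $\|\psi\|_n^2\le C\|\psi\|^2+C\ell^3/n$. Now use Step 1. ∎

## Appendix D. Proofs of Theorems 2, 3 and 4

### D.1 Proof of Theorem 2

(i) By Theorem 1 and (6), w.h.p. $g_t\in B\mathcal C$ for all $t$, where $B:=C\ell^{C_1}\sqrt{n/\rho}$. For large $C_2$,

$$B^{2p}/n=C\ell^{2pC_1}(\rho n^{1/d})^{-p}\le\ell^{-6}.$$

Since $\|g_t\|_n\le C$, Lemma A.1(b) gives $\sup_t|\langle\xi,f_t-f^*\rangle_n|=o_P(1)$. The identity

$$R_D(f)=\|\xi\|_n^2+\|f-f^*\|_n^2-2\langle\xi,f-f^*\rangle_n\tag{11}$$

then yields $R_D(f_t)=\sigma^2+\|f_t-f^*\|_n^2+o_P(1)$ uniformly in $t$. This proves the first claim. Lemma A.1(c) with $h=0$ gives the second.

(ii) Let $\varrho:=n^{-1/d}/\ell$. Call $i$ *isolated* if $|x_i\pm x_{i'}|>2\varrho$ for all $i'\ne i$. Each index fails to be isolated with probability at most $Cn\varrho^d\to0$. Take a smooth radial bump $b$, supported in the unit ball and with $b(0)=1$, and set

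$$h(x):=\sum_{i\text{ isolated}}y_i\Big[b\Big(\frac{x-x_i}\varrho\Big)+b\Big(\frac{x+x_i}\varrho\Big)\Big].$$

Then $h$ is even and $R_D(h)=o_P(1)$. The supports are disjoint, so $\|h\|_{H^a}^2\le C\varrho^{d-2a}|y|^2$ for $a=0$ and $a=d+1$. Interpolating gives $\|h\|_{\mathcal H}^2\le Cn/\varrho$.

With $T:=n^{1+1/d}\ell^2$, inequality (10) shows that $R_D(\hat f_T)=o_P(1)$. By Lemmas C.1 and C.2,

$$\|f_T-\hat f_T\|_n\le\ell^3(\rho n^{1/d})^{1/2}+o_P(1)=o_P(1).$$

The claim follows because $R_D(f_t)$ is nonincreasing. ∎

### D.2 Proof of Theorem 3

Given $\epsilon>0$, fix $h\in\mathcal H$ with $\|h-f^*\|^2\le\epsilon$, and then $T\ge1$ with $\|h\|_{\mathcal H}^2/T\le\epsilon$. Lemmas C.1 and C.2 give $\|f_T-\hat f_T\|_n=o_P(1)$. By (10), $R_D(f_T)\le\sigma^2+2\epsilon+o_P(1)$. Theorem 2(i) and (3) now give

$$\sup_{t\ge T}R_P(\bar f_t)\le R_D(f_T)+o_P(1)\le\sigma^2+2\epsilon+o_P(1).$$

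Since $\epsilon$ is arbitrary and eventually $t_n\ge T$, the theorem follows. ∎

### D.3 Proof of Theorem 4

Put $\beta:=\frac s{d+1}-\frac12$ and $\delta:=n^{-s/(2s+d)}$. Then (4) holds, $T\le n^2$, and

$$\delta=T^{-\beta-1/2},\qquad\delta^2=T^p/n,\qquad\sqrt{\rho/n}=\delta/\sqrt T .$$

The next lemma is a version of the standard analysis of early stopping (e.g., Blanchard and Mücke, 2018). Let $\|g\|_T^2:=\|g\|_n^2+\|g\|_{\mathcal H}^2/T$.

**Lemma D.1.** *There is a deterministic $h=h_n\in\mathcal H$ with $\|h-f^*\|\le C\delta$ and $\|\hat f_T-h\|_T=O_P(\delta)$. If $\beta>0$, then $h=f^*$ almost everywhere.*

*Proof.* Let $\Sigma$ and $\hat\Sigma$ be the population and empirical covariance operators on $\mathcal H$, so that $\|g\|_T=\|(\hat\Sigma+1/T)^{1/2}g\|_{\mathcal H}$. If $\beta\le0$, let $h$ be the projection of $f^*$ onto the eigenfunctions with $\lambda_i\ge1/T$. Then $\|h-f^*\|\le C\delta$ and $\|h\|_{\mathcal H}\le C\delta\sqrt T$. If $\beta>0$, then $f^*$ agrees almost everywhere with $h=\Sigma^\beta h_0$ for a fixed $h_0\in\mathcal H$.

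Let $\Psi$ be the linear map from labels to $\hat f_T$. Then

$$\hat f_T-h=\Psi(f^*-h)+\Psi\xi-e^{-T\hat\Sigma}h .$$

As a map from $\|\cdot\|_n$ to $\|\cdot\|_T$, $\Psi$ has squared singular values

$$(\hat\lambda_i+1/T)(1-e^{-T\hat\lambda_i})^2/\hat\lambda_i\le2\min(1,T\hat\lambda_i),$$

where the $\hat\lambda_i$ are the eigenvalues of $\hat\Sigma$. So the first term is $O_P(\delta)$. For the second, Jensen's inequality for concave trace functions gives

$$\mathbb E\|\Psi\xi\|_T^2\le\frac{2\sigma^2}n\sum_i\min(1,T\lambda_i)\le CT^p/n=C\delta^2.$$

For the third term, we use $\|(\hat\Sigma+1/T)^{a}e^{-T\hat\Sigma}\|\le C_aT^{-a}$ for $a>0$.

- If $\beta\le0$, the term is at most $CT^{-1/2}\|h\|_{\mathcal H}\le C\delta$.
- If $0<\beta\le1$, then
$$\mathbb E\|(\Sigma+1/T)^{-1}(\hat\Sigma-\Sigma)\|_{\rm HS}^2\le n^{-1}\operatorname{tr}\big(\Sigma(\Sigma+1/T)^{-2}\big)\le CT^{1+p}/n\to0.$$
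So $\|(\hat\Sigma+1/T)^{-1}(\Sigma+1/T)\|\le2$ w.h.p. The Cordes inequality $\|U^\beta V^\beta\|\le\|UV\|^\beta$ for positive operators gives $\|(\hat\Sigma+1/T)^{-\beta}h\|_{\mathcal H}\le C$. The term is therefore at most $CT^{-\beta-1/2}=C\delta$.
- If $\beta>1$, then $\|\Sigma^\beta-\hat\Sigma^\beta\|_{\rm HS}\le\beta\|\Sigma-\hat\Sigma\|_{\rm HS}=O_P(n^{-1/2})$. The term is at most $C\delta+O_P((Tn)^{-1/2})=O_P(\delta)$. ∎

*Proof of Theorem 4.* For $t\ge T$, put

$$e_t:=\|f_t-f^*\|_n,\qquad b_t:=\ell^3+\frac{\|\theta(t)-\theta(T)\|_1}{\delta\sqrt T}.$$

**Step 1: Localization.** Lemmas C.1 and C.2 give $\tau+\nu\le2\ell^2\delta/\sqrt T$ w.h.p. Together with Lemma D.1, w.h.p.

$$e_T\le\ell^3\delta,\qquad\|h-f^*\|_n\le\ell\delta,\qquad|\langle\xi,h-f^*\rangle_n|\le\delta^2.$$

By the same lemmas and (6), for every $t\ge T$ the function $f_t$ is within uniform distance $1/n$ of $h+b_t\delta\sqrt T\,\mathcal C$.

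**Step 2: The gain from fitting noise.** Note that $n^{-1/2}(\delta\sqrt T)^p=\delta^{1+p}$. Lemma A.1(b) and Young's inequality give, for all $t\ge T$,

$$2|\langle\xi,f_t-f^*\rangle_n|\le C\delta^2+2\ell\,b_t^p\delta^{1+p}(e_t+2\ell\delta)^{1-p}\le\tfrac12e_t^2+C\ell^2\delta^2b_t^{2p/(1+p)}.$$

Inserting this in (11) at the times $T$ and $t$, we obtain

$$R_D(f_T)-R_D(f_t)\le-\tfrac12e_t^2+C\ell^6\delta^2b_t^{2p/(1+p)}.$$

**Step 3: The cost of friction.** By Theorem 1, the left side is at least $\ell^{-C_1}\delta^2(b_t-\ell^3)-n^{-2}$. Hence

$$\tfrac12e_t^2+\ell^{-C_1}\delta^2\,b_t\le C\ell^6\delta^2\,b_t^{2p/(1+p)}.$$

Since $2p/(1+p)<1$, this forces $b_t\le\ell^C$ and then $e_t\le\ell^C\delta$, for all $t\ge T$. Apply Lemma A.1(c) with $B=\ell^C\delta\sqrt T$, for which $\Delta(B)\le\ell^C\delta^2$. This gives $\sup_{t\ge T}\|\bar f_t-f^*\|\le\ell^C\delta$.

Finally, if $\beta>0$, then $h=f^*$ almost everywhere and $B=\ell^CT^{-\beta}\to0$. Thus $|f_t|\le M+1$ almost everywhere for all $t\ge T$. Applying the result with clipping level $M+1$ proves the bound for $f_t$ itself. ∎
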